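# Interval Estimation for the Optimal Policy Value with Zero Probability of Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that infer the value of the optimal policy from bandit data rely on exploration, whether deliberate or supplied by diverse contexts. We ask whether this value can be inferred from an agent who never explores and who fails to learn as a result. We study two-armed contextual bandits with a categorical context taking $d$ values and unknown, context-specific reward densities. In this setting the greedy agent is deterministic, has linear regret, and permanently abandons the better action in a constant fraction of contexts. We show that its log nevertheless determines the optimal value up to an error of order $\sqrt{\log d/d}+\sqrt{d/T}$ after $T$ rounds. The order in which rewards arrive serves as a randomization, and we prove that this randomization has overlap. The resulting reordering value estimator (ROVE) has an asymptotically exact Wald interval, with no clipping or margin condition. We also determine the effect of allowing $m$ non-greedy actions. Over long horizons, the minimax error for the optimal value is $(d+m)^{-1/2}$ up to a logarithm, while the minimax shortfall of a learned policy is $\sqrt d$ times larger.

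## 1 Introduction

Many sequential decisions are made by agents who will not experiment. A clinic gives each patient the treatment with the better local record, and a store keeps the offer that has sold better so far. One unlucky outcome can make such an agent drop the better action for good. An analyst holding the records of many such sites would like to know how much is being lost. This requires the mean outcome of the optimal policy, called the optimal value.

Shen, Cai and Song (2021) estimate the optimal value online with their doubly robust interval estimation (DREAM) method. Their analysis is organized around the *probability of exploration*, the chance that the chosen action differs from the currently estimated best one. Their algorithm forces non-greedy actions through a clipping step, and they note that an agent unwilling to take such actions is a limitation of the method.

We ask whether this limitation belongs to the problem itself. *Can the optimal value be inferred when the probability of exploration is identically zero and the agent does not learn the optimal policy?* We show that it can, provided there are many contexts.

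### 1.1 Related Works and Challenges

The first challenge is the absence of overlap. Weighting methods for adaptive data need the evaluated action to have positive probability given the past (Bibaut et al., 2021; Chen, Lu and Song, 2021; Zhan et al., 2021). Pessimistic policy learning needs this for the optimal action (Jin et al., 2022). Stability arguments avoid weights but require the design to settle to a deterministic limit in the direction of interest (Shen et al., 2026). For a greedy agent, every action has conditional probability zero or one, and the limiting design is random.

The second challenge is that the optimal policy is not learned. The closest exploration-free result is that of Duan et al. (2024), who show that the average reward of a greedy algorithm gives valid inference for the optimal value. They assume covariate diversity (Bastani, Bayati and Khosravi, 2021), under which greedy has logarithmic regret. Without diversity, greedy can have linear regret (Banihashem et al., 2023). Kong, Valiant and Brunskill (2020) showed that the optimal value can be easier to estimate than the optimal policy, but in their work the statistician chooses the actions.

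The third challenge is that the target is not smooth. It is an average of maxima of means, and an abandoned action typically has only a few observations, whose mean is biased (Nie et al., 2018). With one Gaussian observation per mean, such averages can be estimated only at a logarithmic rate (Cai and Low, 2011). With unknown reward laws, no fixed number of observations per mean gives consistency (Section 5.1).

We build on three existing ideas.

- Unbiased estimation by counting the sample paths that lead to a sufficient statistic goes back to Girshick, Mosteller and Savage (1946). Bowden and Trippa (2017) and Nair and Janson (2023) use related reorderings in adaptive experiments.
- Randomized telescoping over sample sizes is taken from multilevel Monte Carlo (Rhee and Glynn, 2015; Giles and Goda, 2019).
- The proofs use the cycle lemma (Spitzer, 1956; Takács, 1967) and the description of an index policy by running minima (Weber, 1992).

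### 1.2 Our Contributions

**First, we show that greedy logs have a hidden form of overlap.** Take $n$ rewards, split roughly evenly between the two actions, and feed them to the greedy algorithm in random order. For all but an exponentially rare set of samples, greedy consumes exactly these rewards with probability at least of order $n^{-2}$, whatever the gap between the actions.

**Second, we use this overlap to infer the optimal value.** Our estimator converges at rate $\sqrt{\log d/d}$ once $T\ge 8d^2$, and its Wald interval is uniformly valid, including at ties. To our knowledge, it is the first consistent estimator of the optimal value from the log of a deterministic learner with linear regret and nonparametric reward laws.

**Third, we quantify what exploration adds.** We prove upper and lower bounds, matching up to a logarithm, over all algorithms with a given total probability of exploration. Evaluating the optimal policy to a small error takes about $d$ times less exploration than learning it to that error.

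Section 2 formulates the problem and Section 3 presents the method. Section 4 states the theoretical results, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Framework

At each time $t\le T$, a context $x_t$ is drawn independently and uniformly from $\{1,\dots,d\}$. The agent chooses $a_t\in\{0,1\}$ and receives a reward $r_t$ with density $f_{x_t,a_t}$ and mean $\mu(x_t,a_t)$. With indicator features, this is a $d$-dimensional linear contextual bandit. The value of a policy $\pi$ and the optimal value are
$$V(\pi)=\frac1d\sum_{x}\mu\{x,\pi(x)\},\qquad V^*=\frac1d\sum_x v_x,\qquad v_x=\max_a\mu(x,a).$$
We write $\Delta_x=\mu(x,1)-\mu(x,0)$.

We realize the rewards as independent i.i.d. sequences, one for each pair $(x,a)$, independent of the contexts. The $i$th pull of $a$ in context $x$ reveals the $i$th entry of its sequence. When a context is fixed, we call its two sequences $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$, with running means $\bar X_k$ and $\bar Y_l$.

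### 2.2 The Greedy Algorithm and the Probability of Exploration

The estimated optimal policy $\widehat\pi_t(x)$ selects an action not yet tried in context $x$, if there is one, starting with action 0. Otherwise it selects the action with the larger sample mean in that context. This is the unpenalized least squares rule.

Following Shen, Cai and Song (2021), the probability of exploration is
$$\kappa_t(x)=\Pr\{a_t\ne\widehat\pi_t(x)\mid x_t=x\}.$$
The *greedy algorithm* takes $a_t=\widehat\pi_t(x_t)$, so $\kappa_t\equiv0$. The data come from this algorithm everywhere except in Section 4.3 and Section 5.1. With zero probability of exploration, the DREAM estimator reduces to the average reward $\bar r_T$.

## 3 Reordering Value Estimation

Fix a context. We say that greedy *reaches* $(k,l)$ if, after $k+l$ visits to this context, the two actions have been pulled $k$ and $l$ times. This event depends only on $X_1,\dots,X_k$ and $Y_1,\dots,Y_l$. Let $\mathcal M_{k,l}$ denote these two samples with their orders erased. The *reordering probability* is
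$$\rho_{k,l}=\Pr\{\text{greedy reaches }(k,l)\mid \mathcal M_{k,l}\}.$$
By exchangeability, it is the fraction of the $k!\,l!$ orderings under which greedy reaches $(k,l)$. It involves no unknown quantity, so it can be computed from the log whenever $(k,l)$ is reached. It will play the role of a propensity score.

For $s\le\min(k,l)$, draw $s$ rewards without replacement from each sample and take the larger of the two subsample means. Let $U_s(\mathcal M_{k,l})$ be the average of this quantity over all such draws. Then
$$\mathbb E\,U_s(\mathcal M_{k,l})=\psi(s):=\mathbb E\max(\bar X_s,\bar Y_s),$$
and $\psi(s)\to v_x$ as $s\to\infty$. We estimate $\psi$ at a large sample size by telescoping over doubling sample sizes, weighting each term by an inverse reordering probability.

**Algorithm 1 (ROVE).** The input is the log and a positive integer $s_0$.

1. Put $s_h=2^hs_0$. Let $H$ be the largest $h$ with $s_h\le\min\{d,T/(8d)\}$. If some context has fewer than $4s_H$ visits, return $\widehat V=0$.
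2. For each context and each $h=0,\dots,H$, record the counts $(k,l)$ and the unordered rewards $\mathcal M^h$ after $4s_h$ visits. Set
$$W_h=\frac{\mathbb I\{\min(k,l)\ge s_h\}}{(2s_h+1)\max\{\rho_{k,l},(4s_h)^{-3}\}}.$$
3. For each context $x$, compute
$$\widehat v_x=W_0\,U_{s_0}(\mathcal M^0)+\sum_{h=1}^HW_h\{U_{s_h}(\mathcal M^h)-U_{s_{h-1}}(\mathcal M^h)\}.$$
4. Return $\widehat V=d^{-1}\sum_x\widehat v_x$ and the interval $\widehat V\pm z_{\alpha/2}\widehat\sigma/\sqrt d$, where $\widehat\sigma^2=d^{-1}\sum_x(\widehat v_x-\widehat V)^2$.

The factor $2s_h+1$ is the number of pairs $(k,l)$ with $k+l=4s_h$ and $\min(k,l)\ge s_h$.

## 4 Theoretical Results

We make one assumption on the rewards.

**Assumption 4.1 (Density floor).** For some $\lambda\in(0,1)$, every $f_{x,a}$ is a density on $[0,1]$ with $f_{x,a}\ge\lambda$.

Let $\mathcal F_\lambda$ denote the class of such instances. The $2d$ densities are otherwise arbitrary and unrelated, and the actions may be tied. Throughout, $c,C,C_0$ are positive constants depending only on $\lambda$, and $c,C$ may change between lines.

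The first result records that greedy fails throughout this class.

**Lemma 4.1 (Incomplete learning).** *Under Assumption 4.1, the following hold in each context.*

*(i) The probability that both actions ever receive $s$ pulls tends to zero as $s\to\infty$, uniformly over $\mathcal F_\lambda$.*

*(ii) With probability at least $\lambda^3/16$, the better action is never pulled a second time. Consequently,*
$$V^*-\mathbb E\,\bar r_T\ \ge\ \frac{\lambda^3}{16}\Big(1-\frac dT\Big)\frac1d\sum_x|\Delta_x|.$$

By (i), one action in each context is pulled only finitely often, so the clipping condition behind DREAM fails. By (ii), DREAM without clipping is biased by a constant whenever the average gap is bounded away from zero and $T\ge2d$.

### 4.1 Bounding the Reordering Probability

**Theorem 1 (Hidden overlap).** *Suppose Assumption 4.1 holds. If $n=k+l\ge C$ and $\min(k,l)\ge n/4$, then*
$$\Pr\big(\rho_{k,l}<c\,n^{-2}\big)\le Ce^{-cn}.$$

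The probability is over the full reward sequences, whether or not greedy reveals them. The theorem therefore says that almost every data set a balanced randomized trial could produce can also be produced by greedy, at only a polynomial cost in probability.

For intuition, suppose $X$ is much the better action. With probability about $n^{-1/2}$, its first reward lands within $n^{-1/2}$ of the mean of $Y$. With a further probability of about $n^{-1/2}$, the running mean of $Y$ stays above that reward for about $n$ steps and then falls below it. Greedy then switches to $X$, and both actions end up well sampled. The total probability is about $1/n$, spread over about $n$ pairs $(k,l)$.

### 4.2 Convergence Rate and Asymptotic Normality for ROVE

**Theorem 2 (Convergence rate).** *Let $d\ge2$ and $C_0\log d\le s_0\le\min\{d,T/(8d)\}$. Then*
$$\sup_{\mathcal F_\lambda}\mathbb E(\widehat V-V^*)^2\le C\Big(\frac{s_0}d+\frac dT\Big).$$

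Taking $s_0=\lceil C_0\log d\rceil$ gives the rate in the abstract. If $\lambda$ is unknown, one can let $s_0/\log d$ diverge arbitrarily slowly.

**Theorem 3 (Asymptotic normality).** *Let $d\to\infty$ with $T\ge8d^2$ and $C_0\log d\le s_0\le\sqrt d$. Along every sequence of instances in $\mathcal F_\lambda$,*
$$\sqrt d\,(\widehat V-V^*)/\widehat\sigma\ \xrightarrow{D}\ \mathcal N(0,1),\qquad \widehat\sigma^2=O_p(s_0).$$

The interval in Algorithm 1 thus has asymptotically exact coverage, uniformly over $\mathcal F_\lambda$. It also measures the loss from not exploring. Indeed, the realized average regret $T^{-1}\sum_t\{v_{x_t}-\mu(x_t,a_t)\}$ equals $V^*-\bar r_T+O_p(T^{-1/2})$. Subtracting $\bar r_T$ from the endpoints gives an interval for this regret with the same asymptotic coverage.

### 4.3 Minimax Rates under an Exploration Budget

An algorithm has *budget* $m$ if $\sum_{t\le T}\mathbb E\,\kappa_t(x_t)\le m$ on every instance in $\mathcal F_\lambda$. It may use the entire history and its own randomization to decide when to explore.

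**Theorem 4 (The price of exploration).** *Let $d\ge2$ and $m\ge0$.*

*(i) For every $T$, every algorithm with budget $m$, and every estimator $\widetilde V$ and policy $\widetilde\pi$ computed from its log,*
$$\sup_{\mathcal F_\lambda}\mathbb E(\widetilde V-V^*)^2\ge\frac c{d+m},\qquad \sup_{\mathcal F_\lambda}\mathbb E\{V^*-V(\widetilde\pi)\}\ge c\sqrt{\frac d{d+m}}.$$

*(ii) If $T\ge Cd(d+m)$, some algorithm with budget $m$ and some estimator satisfy*
$$\sup_{\mathcal F_\lambda}\mathbb E(\widetilde V-V^*)^2\le \frac{C\log^2(d+m)}{d+m}.$$

At $m=0$, part (i) shows that ROVE's root mean squared error is optimal up to a factor $\sqrt{\log d}$ when $T\ge8d^2$. It also shows that $d\to\infty$ is necessary for uniform consistency. Even $O(d)$ exploratory actions, placed freely, cannot improve on greedy by more than this factor.

The policy bound is attained by spreading the budget evenly over the contexts. Hence, for an accuracy $\varepsilon\ll d^{-1/2}$, evaluation needs about $\varepsilon^{-2}$ exploratory actions, whereas learning needs about $d\varepsilon^{-2}$. Any estimator centered at the value of a learned policy inherits the larger requirement.

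## 5 Discussion

### 5.1 Comparison with a Randomized Pilot

The information used by ROVE does not come from the first pull of each action. A trial with any fixed number $b$ of pulls per action and context cannot estimate $V^*$ consistently over $\mathcal F_\lambda$.

To see this, consider the densities
$$f_\theta(u)=1+6\theta(2u-1),\qquad |\theta|\le(1-\lambda)/6,\tag{1}$$
which have mean $1/2+\theta$. Give action 0 the density $f_0$ and action 1 the density $f_\theta$, with $\theta$ drawn independently in each context. The joint density of $b$ rewards is a polynomial of degree $b$ in $\theta$. Since $\max(\theta,0)$ is not a polynomial, there are two laws for $\theta$ with the same first $b$ moments and different values of $\mathbb E\max(\theta,0)$. They generate identically distributed data, while $V^*$ concentrates at different limits.

Greedy escapes this obstruction because the number of pulls of its abandoned action has a heavy tail.

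### 5.2 Limitations and Extensions

Our results cover two actions, categorical contexts, unpenalized sample means and continuous rewards. We have not proved analogues for more actions, general linear features or binary rewards. Logarithmic gaps remain between the upper and lower bounds.

The theorems use the exact values of $\rho_{k,l}$ and $U_s$, which in practice would be approximated by shuffling the rewards. We have not optimized the constants or studied finite-sample performance, and the weights can be large.

## Appendix A: Technical Proofs for Main Results

Under Assumption 4.1, every reward has mean in $[\lambda/2,1-\lambda/2]$ and variance in $[\lambda/12,1/4]$. Put
$$\epsilon=\lambda/8,\qquad \underline X_k=\min_{i\le k}\bar X_i,\qquad \underline Y_l=\min_{j\le l}\bar Y_j.$$
Ties between subsample means of the two actions have probability zero and are ignored. We write $P^\circ$ for probability conditional on the unordered samples, that is, over uniformly random orderings. The auxiliary Lemmas A.1–A.3 are stated and proved in Section A.6.

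Running means form a reverse martingale. With $\mu=\mathbb EX_1$, Doob's inequality gives
$$\Pr\Big(\sup_{i\ge s}|\bar X_i-\mu|\ge u\Big)\le\frac1{4su^2}.\tag{A.1}$$

### A.1 Proof of Lemma 4.1

**Part (i).** Suppose greedy reaches $(k,l)$ with $k,l\ge s\ge2$, and say $\underline X_k<\underline Y_l$. Lemma A.1 gives $\underline X_k<\underline Y_l<\underline X_{k-1}$. So one of the two running means sets a new minimum at an index of at least $s$.

Take any sequence of admissible densities, with means $\mu$ and variances $\sigma^2$, and let $s\to\infty$. The finite-dimensional laws of $\sqrt s(\bar X_{\lfloor su\rfloor}-\mu)/\sigma$ converge to those of $B(u)/u$, where $B$ is Brownian motion. Since $\inf_{0<u<1}B(u)/u=-\infty$, we have $\sqrt s(\underline X_{s-1}-\mu)\to-\infty$ in probability. On the other hand, (A.1) gives $\sqrt s\inf_{i\ge s}(\bar X_i-\mu)=O_p(1)$. The probability of a new minimum at an index of at least $s$ therefore tends to zero.

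**Part (ii).** Let $X$ be the better action. We have $\Pr(X_1<\lambda/4)\ge\lambda^2/4$. Applying Lemma A.2(ii) to $Y_i-\lambda/4$ gives, for every $l$,
$$\Pr(\underline Y_l>\lambda/4)\ge\mathbb E(\bar Y_l-\lambda/4)\ge\lambda/4.$$
Let $l\to\infty$. With probability at least $\lambda^3/16$, every running mean of $Y$ exceeds $X_1$, and then $X$ is not pulled again. This event is independent of the number of visits to the context, which has mean $T/d$. Summing the resulting regret over contexts proves the display. ∎

### A.2 Proof of Theorem 1

By Hoeffding's inequality and Lemma A.3, the following hold for both samples outside an event of probability $Ce^{-cn}$:

- the sample mean lies in $[3\epsilon,1-3\epsilon]$;
- at least a fraction $\lambda\epsilon/2$ of the points lie in $[0,\epsilon]$;
- the conclusions of Lemma A.3 hold.

Fix such samples. By symmetry, assume $\theta:=\bar X_k-\bar Y_l>0$. The proof has three steps.

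**Step 1: Ordering the sample with the smaller mean.** With $P^\circ$-probability at least $\lambda\epsilon/2$, the last entry satisfies $Y_l\le\epsilon$. In that case
$$\bar Y_{l-1}-\bar Y_l=\frac{\bar Y_l-Y_l}{l-1}\ge\frac{2\epsilon}n.$$
Given $Y_l$, Lemma A.2(i) shows that $\underline Y_{l-1}=\bar Y_{l-1}$ with probability at least $1/n$. On these events, $\underline Y_l=\bar Y_l$ and $\underline Y_{l-1}\ge\bar Y_l+2\epsilon/n$. The two orderings are independent, so Lemma A.1 yields
$$\rho_{k,l}\ge\frac cn\,Q,\qquad Q:=P^\circ\big(\bar Y_l<\underline X_k<\bar Y_l+2\epsilon/n\big).$$
It remains to prove $Q\ge c/n$. If $\theta<2\epsilon/n$, this follows from Lemma A.2(i), since $\underline X_k=\bar X_k$ with probability at least $1/k$. Assume from now on that $\theta\ge2\epsilon/n$.

**Step 2: Decomposing by the time of the minimum.** Let $I=(\bar Y_l,\bar Y_l+\epsilon/n)$. Fix $i<k$, condition on the set of the first $i$ entries of $X$, and suppose their mean $w$ lies in $I$.

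By Lemma A.2(i), $\underline X_i=w$ with probability at least $1/i$. The remaining entries, each reduced by $w$, are at most one and have mean
$$\frac{k(\bar X_k-w)}{k-i}\ge\frac{k\theta}{2(k-i)}.$$
By Lemma A.2(ii), all their partial sums are positive with at least this probability, independently of the order of the first $i$ entries.

When both events occur, $\underline X_k=w$ and $i$ is the last index attaining the minimum. These events are disjoint for different $i$. Hence
$$Q\ge\frac\theta2\sum_{i=1}^{k-1}\frac k{i(k-i)}P^\circ(\bar X_i\in I).\tag{A.2}$$

**Step 3: Bounding the sum.** Let $j_0$ be the constant in Lemma A.3. There are three cases.

*Case 1: $\theta>j_0^{-1/2}$.* Lemma A.3(i) gives $P^\circ(\bar X_2\in I)\ge c/n$. The term $i=2$ in (A.2) gives $Q\ge c/n$.

*Case 2: $2k^{-1/2}\le\theta\le j_0^{-1/2}$.* Take $\theta^{-2}\le i\le2\theta^{-2}$, so that $j_0\le i\le k/2$. The event $\bar X_i\in I$ places $\sum_{i'\le i}(X_{i'}-\bar X_k)$ in an interval of length $i\epsilon/n$ contained in $[-i\theta,0]\subset[-\sqrt{2i},0]$. By Lemma A.3(ii), its probability is at least $c\sqrt i/n$. There are at least $\theta^{-2}/2$ such indices, and each contributes at least $c\theta/n$ to the sum. Thus $Q\ge c/n$.

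*Case 3: $2\epsilon/n\le\theta<2k^{-1/2}$.* Put $M=\max\{j_0,(k\theta)^2/16\}$, which is at most $k/4$ for large $n$. Take $i=k-j$ with $M\le j\le2M$. The event $\bar X_i\in I$ places the centered sum of the last $j$ entries in an interval of length $i\epsilon/n\ge\epsilon/8$ contained in $[0,k\theta]\subset[0,4\sqrt j]$. By Lemma A.3(ii), its probability is at least $c/\sqrt j$. Thus
$$Q\ge c\theta\sum_{M\le j\le2M}j^{-3/2}\ge \frac{c\theta}{\sqrt M}=c\min\Big(\frac{\theta}{\sqrt{j_0}},\frac4k\Big)\ge\frac cn.\qquad∎$$

### A.3 Proof of Theorem 2

**Step 1: Reductions.** Since $4s_H\le T/(2d)$, Chernoff's bound shows that some context has fewer than $4s_H$ visits with probability at most
$$de^{-T/(8d)}\le de^{-s_0}\le d^{-2}.$$
On this event the squared error is at most one. We may therefore define each $\widehat v_x$ from the infinite reward sequences of its context. These variables are independent.

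Fix a context. Let $G$ be the event that $\rho_{k,l}\ge c(4s_h)^{-2}$ for every $h\le H$ and every $(k,l)$ with $k+l=4s_h$ and $k,l\ge s_h$, where $c$ is the constant in Theorem 1. For $C_0$ large, a union bound gives $\Pr(G^c)\le d^{-20}$, and the truncation in $W_h$ is inactive on $G$. On $G$ we have $W_h\le Cs_h$. In all cases $W_h\le Cs_h^2$, so $|\widehat v_x|\le Cd^2$.

A mean of $s$ draws from $[0,1]$, with or without replacement, has variance at most $1/(4s)$. Together with Jensen's inequality, this gives
$$0\le U_s(\mathcal M_{k,l})-\max(\bar X_k,\bar Y_l)\le s^{-1/2},\qquad0\le\psi(s)-v_x\le s^{-1/2}.\tag{A.3}$$

**Step 2: Bias.** Let $n=4s_h$. Split according to the counts reached at visit $n$, and condition each term on its unordered samples. For any bounded function $g$,
$$\mathbb E\{W_hg(\mathcal M^h)\}=\frac1{2s_h+1}\sum_{k=s_h}^{3s_h}\mathbb E\big[g(\mathcal M_{k,n-k})\min(1,n^3\rho_{k,n-k})\big].\tag{A.4}$$
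In particular, $\mathbb EW_h\le1$. The minimum in (A.4) equals one on $G$. The expectations of the terms of $\widehat v_x$ therefore telescope, giving
$$|\mathbb E\widehat v_x-\psi(s_H)|\le(H+1)d^{-20}.$$
By (A.3),
$$|\mathbb E\widehat v_x-v_x|\le Cs_H^{-1/2}\le C\big(d^{-1/2}+\sqrt{d/T}\big).\tag{A.5}$$

**Step 3: Variance.** Write $\widehat v_x=\sum_{h=0}^HZ_h$, with one term for each $h$. First,
$$\mathbb E(Z_0^2;G)\le Cs_0\,\mathbb EW_0\le Cs_0.$$
For $h\ge1$, (A.3) gives $|Z_h|\le W_h\sqrt{2/s_h}$. Hence $|Z_h|\le C\sqrt{s_h}$ on $G$, and $\mathbb E|Z_h|\le\sqrt{2/s_h}$. For $1\le h\le h'$, it follows that
$$\mathbb E(|Z_hZ_{h'}|;G)\le C\sqrt{s_h/s_{h'}}=C2^{(h-h')/2}.$$
These terms sum to at most $CH\le C\log d$. The contribution of $G^c$ is at most $Cd^{-16}$. Consequently,
$$\mathbb E\widehat v_x^2\le Cs_0,\qquad|\widehat v_x|\le C(s_0+\sqrt d)\ \text{ on }G.\tag{A.6}$$
Independence across contexts, (A.5) and (A.6) prove the theorem. ∎

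### A.4 Proof of Theorem 3

We use the reduction and the notation of the previous proof. Let $\tau^2=d^{-1}\sum_x\operatorname{Var}(\widehat v_x)$, so that $\tau^2\le Cs_0$.

**Step 1: The standard error dominates the bias.** By (A.5), $\lambda/4\le\mathbb E\widehat v_x\le2$ for large $d$. Also, $\widehat v_x=0$ unless both actions receive at least $s_0$ pulls. The Cauchy–Schwarz inequality and Lemma 4.1(i) give
$$\mathbb E\widehat v_x^2\ge\frac{(\mathbb E\widehat v_x)^2}{\Pr(\widehat v_x\ne0)}\to\infty$$
uniformly in $x$. Thus $\tau\to\infty$. Since $T\ge8d^2$, the bias in (A.5) is $O(d^{-1/2})=o(\tau/\sqrt d)$.

**Step 2: Normal approximation.** We have $|\widehat v_x|\le C\sqrt d$ on $G$, and $\mathbb E(\widehat v_x^4;G^c)\le Cd^{-12}$. Therefore
$$\frac{\sum_x\mathbb E|\widehat v_x-\mathbb E\widehat v_x|^3}{(d\tau^2)^{3/2}}\le\frac{Cd^{3/2}\tau^2+Cd}{d^{3/2}\tau^3}\to0.$$
Lyapunov's theorem and Step 1 give $\sqrt d(\widehat V-V^*)/\tau\xrightarrow{D}\mathcal N(0,1)$.

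**Step 3: Variance estimation.** The average $d^{-1}\sum_x\widehat v_x^2$ has mean $\tau^2+O(1)$. Its variance is at most
$$d^{-2}\sum_x\mathbb E\widehat v_x^4\le C(\tau^2+1)=o(\tau^4).$$
Since $\widehat V=O_p(1)$, we conclude that $\widehat\sigma^2/\tau^2\to1$ in probability. Slutsky's theorem completes the proof. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Lower bounds

The argument rests on one observation: once both actions have been tried, a greedy pull cannot increase the smaller of the two sample means.

**Step 1: A prior.** Let
$$b=\lceil K(1+m/d)\rceil,\qquad u=b^{-1/2},\qquad\delta=\eta u.$$
The large constant $K$ and the small constant $\eta\le(1-\lambda)/12$ are chosen below. Use the densities (1). Independently in each context, draw the parameters $(\theta_0,\theta_1)$ of the two actions uniformly from
$$P=(0,-\delta),\qquad Q_0=(-2\delta,-\delta),\qquad Q_1=(0,\delta).$$
Type $Q_a$ differs from $P$ only in action $a$. Passing from $P$ to either $Q_a$ changes $v_x$ by $\delta$ in absolute value and reverses the optimal action. Every gap has size $\delta$.

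**Step 2: One action remains poorly sampled.** Condition on all the types, and consider a context of type $P$. Subtract $1/2$ from all rewards. By the Berry–Esseen theorem, there is $p_0\in(0,1)$ such that, for all large $K$, the event
$$E=\{\bar X_b\le-4u,\ \bar Y_b\le-4u\}$$
has probability at least $p_0$. Set $\gamma=p_0/8$ and $M=\lceil4/p_0\rceil$.

Let $w$ be the smaller of the two current sample means, and put $D=(w+4u)_+$. Consider the first time, if any, at which both actions have at least $b$ pulls. One action then has exactly $b$ pulls, so $D=0$ on $E$.

From that time on, greedy pulls do not increase $D$. Suppose an exploratory pull returns $\xi$ and raises the count of its action to $N>b$. The new values satisfy $w'\le(1-1/N)w+\xi/N$, and hence
$$D'\le\{D+(\xi+4u)/N\}_+.$$
Here $\xi$ has nonpositive conditional mean.

Let $S_j$ be the martingale that sums the conditionally centered values of $\xi/N$ over these exploratory pulls, stopped after $\lfloor\gamma b\rfloor$ of them. Its variance is at most $\gamma/(4b)$. By Doob's inequality, $\max_j|S_j|<u/2$ except with probability $\gamma$. On this event and $E$, iterating the recursion shows that
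$$D\le2\max_j|S_j|+4u\gamma\le2u$$
as long as there have been at most $\gamma b$ exploratory pulls. In other words, $w\le-2u$.

By (A.1), except with probability $1/(2M)\le p_0/8$, every running mean with index at least $Mb$ exceeds $-2u$. Let $N_x$ be the total number of exploratory pulls in the context. We have shown that, with probability at least
$$3p_0/4-\Pr(N_x>\gamma b),$$
some action has fewer than $Mb$ pulls at time $T$.

**Step 3: The type remains uncertain.** The likelihood ratio of $Q_a$ to $P$, as a function of the number of rewards of action $a$, is a mean-one martingale. After $Mb$ rewards its variance is at most
$$(1+C\delta^2)^{Mb}-1\le e^{CM\eta^2}-1.$$
Choose $\eta$ small enough that, by Doob's inequality, both likelihood ratios stay above $1/2$ for $Mb$ rewards except with probability $p_0/8$.

The likelihood factors over contexts, up to terms that do not involve the types. The types are therefore independent under the posterior. Let $q_x$ be the posterior probability of type $P$ in context $x$. On the events just described, one alternative has at least half the posterior weight of $P$, so $1-q_x\ge1/3$.

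The budget and Markov's inequality give
$$\frac1d\sum_x\Pr(N_x>\gamma b\mid x\text{ has type }P)\le\frac{3m}{d\gamma b}\le\frac3{\gamma K}.$$
Choose $K$ so that this is at most $p_0/8$. Then
$$\frac1d\sum_x\mathbb E\{q_x(1-q_x)\}=\frac1d\sum_x\mathbb E\{\mathbb I(x\text{ has type }P)(1-q_x)\}\ge\frac{p_0}{18}.$$

**Step 4: Bayes risks.** The posterior variance of $v_x$ is at least $\delta^2q_x(1-q_x)$. By posterior independence, every estimator has Bayes mean squared error at least $c\delta^2/d\ge c/(d+m)$.

Either action in context $x$ has posterior expected shortfall at least $\delta\min(q_x,1-q_x)$. Every policy therefore has Bayes shortfall at least $c\delta\ge c\sqrt{d/(d+m)}$. ∎

#### A.5.2 Upper bound

Put $N=d+m$ and $\Lambda=1+\lceil\log_2N\rceil$.

If $m<2d\Lambda$, use greedy with ROVE. Theorem 2 gives mean squared error at most $C\log d/d\le C\Lambda^2/N$. If $d$ is too small for Theorem 2 to apply, then $N$ is bounded and the claim is trivial.

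Otherwise we use the randomization of Rhee and Glynn (2015). Let $b=\lfloor m/(2d\Lambda)\rfloor$ and $s_h=2^hb$, and let $H$ be the largest $h$ with $s_h\le N$. Independently in each context, draw $R\in\{0,\dots,H\}$ with $\Pr(R\ge h)=2^{-h}$. Pull each action $s_R$ times, and act greedily afterwards. The expected number of non-greedy actions is at most $2db\Lambda\le m$. By Chernoff's bound, all contexts have enough visits except with probability $1/N$, and on that exceptional event we report zero.

With $A_h=\max(\bar X_{s_h},\bar Y_{s_h})$, estimate $v_x$ by
$$A_0+\sum_{h=1}^H2^h\,\mathbb I(R\ge h)(A_h-A_{h-1}).$$
Its mean is $\psi(s_H)=v_x+O(N^{-1/2})$. We have $\operatorname{Var}(A_0)\le C/b$ and $\mathbb E(A_h-A_{h-1})^2\le C/s_h$. For $1\le h\le h'$, the expected absolute product of the $h$th and $h'$th summands is therefore at most
$$C2^h(s_hs_{h'})^{-1/2}=C2^{(h-h')/2}/b.$$
So the variance is at most $C\Lambda/b$. Averaging over contexts gives mean squared error at most $C\Lambda/(bd)+C/N\le C\Lambda^2/N$. ∎

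### A.6 Auxiliary Lemmas

**Lemma A.1.** *For $k,l\ge2$, greedy reaches $(k,l)$ if and only if $\underline X_{k-1}>\underline Y_l$ and $\underline Y_{l-1}>\underline X_k$.*

**Proof.** Suppose $\underline X_i>\underline Y_j=\bar Y_{j'}$, where $j'\le j$. Greedy cannot pull $Y$ for the $(j'+1)$th time while $X$ has at most $i$ pulls. So pull $i+1$ of $X$ precedes pull $j+1$ of $Y$. By symmetry, this order of pulls holds exactly when $\underline X_i>\underline Y_j$.

Greedy reaches $(k,l)$ exactly when pull $k$ of $X$ precedes pull $l+1$ of $Y$, and pull $l$ of $Y$ precedes pull $k+1$ of $X$. These are the two stated conditions. ∎

**Lemma A.2 (Cycle lemma).** *Arrange real numbers $z_1,\dots,z_j$ with mean $\bar z$ in uniformly random order.*

*(i) With probability at least $1/j$, all running means are at least $\bar z$.*

*(ii) If every $z_i\le1$, then with probability at least $\bar z$, all partial sums are positive.*

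**Proof.** It suffices to count the favorable cyclic shifts of a fixed ordering. For (i), start immediately after a minimizer of the partial sums of $z_i-\bar z$.

For (ii), assume $\bar z>0$ and extend the sequence periodically, with partial sums $S_i$. Call $i$ *good* if $S_{i'}>S_i$ for all $i'>i$. Good indices exist because $S_i\to\infty$, and they form a periodic set. The next good index after a good $i$ is the last minimizer of $S$ over indices larger than $i$. The value there is at most $S_{i+1}\le S_i+1$. Since $S$ rises by $j\bar z$ per period, each period contains at least $j\bar z$ good indices. Each gives a favorable shift. ∎

**Lemma A.3 (Local bounds for subsample sums).** *There is a constant $j_0\ge2$, depending only on $\lambda$, with the following property. Let $X_1,\dots,X_k$ be i.i.d. with a density on $[0,1]$ that is at least $\lambda$. With probability at least $1-Ce^{-ck}$, for every interval $J$ with $\epsilon/(4k)\le|J|\le1/4$:*

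*(i) if $J\subset[\epsilon,2-\epsilon]$, then $P^\circ(X_1+X_2\in J)\ge c|J|$;*

*(ii) if $j_0\le j\le k/2$ and $J\subset[-4\sqrt j,4\sqrt j]$, then*
$$P^\circ\Big\{\sum_{i\le j}(X_i-\bar X_k)\in J\Big\}\ge \frac{c|J|}{\sqrt j}.$$

**Proof.** We may assume that $k$ is large.

**Step 1: Pair sums.** Call a sample of size between $k/2$ and $k$ *rich* if, for every interval $J\subset[\epsilon,2-\epsilon]$ of length at least $\epsilon/(4k)$, at least a fraction $c|J|$ of its pairs have sum in $J$. We show that, for small $c$, an i.i.d. sample is rich with probability at least $1-Ce^{-ck}$.

First fix an interval $J\subset[\epsilon,2-\epsilon]$ of length $g=\epsilon/(12k)$. Split the sample into two halves, and let
$$A=\{y\in[0,1]:\ y+X_i\in J\text{ for some }X_i\text{ in the first half}\}.$$
The points $y\in[0,1]$ with $J-y\subset[0,1]$ form a set of measure at least $\epsilon$. Each belongs to $A$ with probability at least $1-(1-\lambda g)^{\lfloor k/4\rfloor}\ge c$. So the Lebesgue measure of $A$ has expectation at least $c$.

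Changing one observation changes this measure by at most $g$. By McDiarmid's inequality, the measure is at least $c/2$ except with probability $e^{-ck}$. Hoeffding's inequality then places at least $ck$ points of the second half in $A$, again except with probability $e^{-ck}$. Thus at least a fraction $cg$ of all pairs have sum in $J$.

Take a union bound over a grid of $O(k)$ such intervals. Every interval $J$ of length at least $3g$ contains at least $|J|/(3g)$ grid intervals. This proves richness, and hence (i).

Let $B$ be the event that some tail $\{X_{i+1},\dots,X_k\}$ with $i\le k/2$ is not rich. A union bound gives $\Pr(B)\le Ce^{-ck}$. By Markov's and Hoeffding's inequalities, outside an event of probability $Ce^{-ck}$ the unordered sample satisfies $P^\circ(B)\le k^{-3}$ and has variance $\varsigma^2\ge\lambda/24$. Fix such a sample.

**Step 2: Approaching the target.** We use the following theorem of Höglund (1978). Consider the sum of $q$ draws without replacement from $k$ numbers with mean $\bar z$, variance $\varsigma^2$ and third absolute central moment $\beta$. Its Kolmogorov distance from $\mathcal N\{q\bar z,\varsigma^2q(1-q/k)\}$ is at most an absolute constant times
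$$\beta\,\varsigma^{-3}\{q(1-q/k)\}^{-1/2}.$$

Let $p\ge4$ be an integer and put $j_0=p^2$. Let $z$ be the left endpoint of $J+j\bar X_k$, and define
$$y=\frac1p\Big(z-\sum_{i\le j-2p}X_i\Big).$$
The event $F=\{3/4\le y\le5/4\}$ places the centered sum of the first $j-2p$ entries in an interval of length $p/2$ inside $[-8\sqrt j,8\sqrt j]$. Höglund's theorem gives
$$P^\circ(F)\ge\frac{c_1p-C_1}{\sqrt j},$$
where $c_1$ and $C_1$ depend only on $\lambda$. Fix $p$ so that $c_1p-C_1\ge1$.

**Step 3: Hitting the target.** On $F$, reveal the next $2p$ entries in pairs. Require each of the first $p-1$ pair sums to lie within $1/(8p)$ of $y$. The event in (ii) then occurs if the last pair sum falls in a translate of $J$ whose left endpoint is within $1/8$ of $y$. All these target intervals lie in $[1/2,7/4]\subset[\epsilon,2-\epsilon]$.

Given the entries already revealed, the next pair is uniform among the pairs of the remaining tail. If that tail is rich, the pair sum hits its target with probability at least $c$ times the target's length. At each of the $p$ steps we lose at most $P^\circ(B)$ by requiring richness. Since $p$ is a constant, the probability in (ii) is at least
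$$c|J|\big(j^{-1/2}-Ck^{-3}\big)\ge \frac{c|J|}{\sqrt j}.\qquad∎$$
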